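\documentclass[12pt]{revtex4}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\begin{document}

\title{Exact geodesic acceleration and Jordan algebras for nonlinear least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Geodesic acceleration replaces the straight step of the Levenberg-Marquardt algorithm by a parabola that approximates a geodesic. In this paper we determine all smooth models for which this parabola is the geodesic, whatever data are being fit. The straight step can have this property only in a flat geometry. We show that the accelerated step has it precisely when the geometry is locally a product of a Euclidean space and cones of fixed rank in Euclidean Jordan algebras, and the parameters have a specified form. The factors include the Bures-Wasserstein spaces of positive semidefinite matrices and three exceptional spaces of dimensions 17, 26 and 27. It follows that an exact geometry has nonnegative curvature, so that no reparameterization makes the undamped step exact for a sum of exponentials. We also prove, by a pointwise inequality with a universal constant, that a model with nonzero acceleration is exact for at most one value of the damping parameter.
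\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Fitting a model with $N$ parameters $\theta$ to $M$ observations usually means minimizing a cost
\begin{equation}
C(\theta)=\frac12\sum_m r_m(\theta)^2,\qquad r(\theta)=y(\theta)-y^{\rm obs}.
\end{equation}
We take the predictions $y$ to be a $C^\infty$ function on a connected open set $\Theta\subset\mathbf R^N$, and write $J$ and $K$ for the first and second derivatives of $r$. After a linear change of parameters that turns the damping matrix into the identity, the Levenberg-Marquardt step\cite{Levenberg,Marquardt} with damping $\lambda\ge0$ is
\begin{equation}
\delta\theta_1=-G^{-1}J^Tr,\qquad G=J^TJ+\lambda I .
\end{equation}
When $\lambda=0$ we assume that $J$ has rank $N$.

Transtrum, Machta and Sethna\cite{TMS2010,TMS2011} proposed adding to this step the geodesic acceleration correction
\begin{equation}
\delta\theta_2=-\frac12G^{-1}J^TK(\delta\theta_1,\delta\theta_1).
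\end{equation}
Two approximations lie behind the corrected step. The first is that a geodesic of the metric $G$ leads where the linearized residuals say it should. This is the small-curvature approximation, which Transtrum and Sethna\cite{TS2012} emphasize is a property of the model and not of the data. The second is that the geodesic may be replaced by its Taylor polynomial of degree two. This approximation also matters in practice: Brooks\cite{Brooks} and Liu and Zhang\cite{LiuZhang} report large gains from corrections of third and higher order.

It is natural to ask for which models the second approximation makes no error. The same question for the straight step has a classical answer. The parameter-effects curvature of Bates and Watts\cite{BW1980} can be removed throughout a neighborhood, so that all geodesics become linear in time, if and only if the Riemann tensor vanishes\cite{Hougaard,Kass}. One might guess that the accelerated step only adds quadratic changes of parameters to these flat models. However, the Bures-Wasserstein metric on covariance matrices is curved, and its geodesics are quadratic in time\cite{Takatsu,BJL}. We know of no earlier attempt to find all metrics with this property.

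In this paper we show that exactness forces the parameters to generate a finite-dimensional Jordan algebra (section \ref{sec:derivation}), and we use this algebra to classify the exact geometries together with their parameterizations (section \ref{sec:classification}). In section \ref{sec:damping} we show that exactness cannot survive a change in $\lambda$ unless the correction is zero. In section \ref{sec:curvature} we turn the classification into a curvature test, apply it to sums of exponentials, and compare our results with earlier work on Jordan algebras in geometry.

\section{Derivation}
\label{sec:derivation}

The matrix $G$ is the metric induced by $\theta\mapsto(r(\theta),\sqrt\lambda\,\theta)$. The image of this map is the model graph, or the model manifold if $\lambda=0$. Its geodesics satisfy
\begin{equation}
\label{eq:geodesic}
G\ddot\theta+J^TK(\dot\theta,\dot\theta)=0 .
\end{equation}
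We expand the geodesic with initial velocity $v$ as
\[
\theta(t)=\theta+tv+\frac{t^2}{2}a(v)+\frac{t^3}{6}j(v)+\cdots .
\]
Write $K_v$ for the matrix $K(v,\cdot)$ and $K'$ for the third derivative of $r$. Eq.~(\ref{eq:geodesic}) and its time derivative give
\begin{align}
\label{eq:a}
Ga(v)&=-J^TK(v,v),\\
\label{eq:j}
Gj(v)&=-\left(3J^TK_v+K_v^TJ\right)a(v)-K_v^TK(v,v)-J^TK'(v,v,v).
\end{align}
The accelerated step is $v+a(v)/2$ with $v=\delta\theta_1$.

We say that the model is \emph{exact} at damping $\lambda$ if $j(v)=0$ for every $\theta\in\Theta$ and every $v$. Equivalently, the parabola $\theta+tv+t^2a(v)/2$ is a geodesic for as long as it stays in $\Theta$. If $J$ has rank $N$, every $v$ equals $\delta\theta_1$ for some data, namely those with $r=-J(J^TJ)^{-1}Gv$. Exactness then says that the accelerated step follows the geodesic for all data.

Since $j=0$ is an overdetermined nonlinear system, we do not attack it directly. We instead fix the metric and consider all the functions that could serve as parameters. Let $U$ be a connected manifold with a Riemannian metric $G$. We call a smooth function on $U$ \emph{quadratic} if along every geodesic it is a polynomial in $t$ of degree at most two, and \emph{affine} if the degree is always at most one. Let $Q$ be the space of quadratic functions. A model is exact precisely when each $\theta_\mu$ belongs to $Q$.

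We say that a space of functions \emph{spans} if its gradients span every tangent space. On smooth functions we define a commutative product
\begin{equation}
f\circ h=G(\nabla f,\nabla h),
\end{equation}
and we write $L_fh=f\circ h$, $f^2=f\circ f$ and $f^{n+1}=f\circ f^n$. Powers of the functions $f,h,q,w$ below always refer to this product. Notice that the product of a constant with any function is zero, and that $f^2=0$ only if $f$ is constant. A commutative algebra is a \emph{Jordan algebra} if $L_h$ commutes with $L_{h^2}$ for each of its elements $h$.

\textbf{Lemma 1}

(i) The space $Q$ is finite-dimensional and closed under $\circ$.

(ii) Let $A$ be a linear space of smooth functions that spans and is closed under $\circ$. Then $A\subset Q$ if and only if $A$ is a Jordan algebra.

\textbf{Proof}

If $f\in Q$ vanishes at a point together with its first two derivatives, then it vanishes along every geodesic through that point, and hence on a neighborhood. The set of such points is therefore open and closed. Thus $f$ is determined by its 2-jet at one point, and $Q$ is finite-dimensional.

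Let $\phi_t$ be the geodesic flow on the cotangent bundle. We regard $f,h\in Q$ as functions on this bundle, denote derivatives along the flow by dots, and put $f_t(\xi)=f(\phi_t\xi)$. Near a given covector $\xi$ and for small $t$ we have $f_t=f+t\dot f+t^2\ddot f/2$, and similarly for $h$. The Poisson bracket
\[
\Pi(s,t)=\{f_s,h_t\}(\xi)
\]
is therefore a polynomial of degree at most two in each variable. The flow preserves brackets and $\{f,h\}=0$, so $\Pi(t,t)=0$. Hence $\Pi=(t-s)\Pi_1$, where $\Pi_1$ has degree at most one in each variable. In canonical coordinates $\dot h=\sum_{\mu\nu}(G^{-1})_{\mu\nu}p_\mu\partial_\nu h$, so $\{f,\dot h\}=f\circ h$. If $\gamma$ is the geodesic determined by $\xi$, then
\[
(f\circ h)(\gamma(t))=\{f,\dot h\}(\phi_t\xi)=\partial_t\Pi(s,t)\big|_{s=t}=\Pi_1(t,t).
\]
The right side has degree at most two, which proves (i).

For any smooth $f,h,q$ the product rule gives $h\circ(q\circ f)=\nabla^2q(\nabla h,\nabla f)+\nabla^2f(\nabla h,\nabla q)$. Combining three such identities, we find
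\begin{equation}
\label{eq:hessian}
H_f(h,q)\equiv\nabla^2f(\nabla h,\nabla q)=\frac12\left[h\circ(q\circ f)+q\circ(h\circ f)-(h\circ q)\circ f\right].
\end{equation}
Put $X=\nabla h$, so that $\nabla_XX=\frac12\nabla(h^2)$. The third derivative of $f$ along the geodesic with initial velocity $X$ is
\[
(\nabla_X\nabla^2f)(X,X)=h\circ H_f(h,h)-H_f(h^2,h)=\frac12E_hf,
\]
where, by Eq.~(\ref{eq:hessian}),
\begin{equation}
\label{eq:E}
E_h=2L_h^3-2L_hL_{h^2}-L_{h^2}L_h+L_{h^3}.
\end{equation}
Since $A$ spans, $A\subset Q$ if and only if $E_h$ vanishes on $A$ for all $h\in A$.

Now $E_hh=h^4-h^2\circ h^2=(L_hL_{h^2}-L_{h^2}L_h)h$. Either of the two conditions in (ii) therefore implies that $h^4=h^2\circ h^2$ on $A$. Differentiating this identity with respect to $h$ gives
\[
2L_h^3+L_hL_{h^2}+L_{h^3}=4L_{h^2}L_h
\]
on $A$. Eq.~(\ref{eq:E}) then becomes $E_h=3(L_{h^2}L_h-L_hL_{h^2})$, so each condition implies the other. \hfill$\square$

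The lemma gives a quick way to recognize exact models. Consider the model with $N+1$ predictions
\begin{equation}
\label{eq:kepler}
y(\theta)=\left(\frac{\theta}{\sqrt{|\theta|}},\ \sqrt{3|\theta|}\right),\qquad\theta\ne0,
\end{equation}
for which $J^TJ=I/|\theta|$. With $\lambda=0$ and $e=|\theta|$ we have
\[
e\circ e=e,\qquad e\circ\theta_\mu=\theta_\mu,\qquad\theta_\mu\circ\theta_\nu=\delta_{\mu\nu}e .
\]
This is the multiplication table of the Jordan algebra known as a spin factor, so the model is exact. Its geodesics are the parabolic orbits of the Kepler problem at zero energy. For $N\ge3$ it is not flat, since planes perpendicular to $\theta$ have sectional curvature $3/(4|\theta|)$.

\section{Classification}
\label{sec:classification}

We begin with the results on Jordan algebras that we need. A finite-dimensional real Jordan algebra $V$ with a unit is \emph{Euclidean} if a sum of squares $\sum_i f_i^2$ vanishes only when every $f_i$ does. Such an algebra is a direct sum of simple ones. These are the Hermitian matrices over the reals, complex numbers or quaternions, the spin factors, and the Hermitian $3\times3$ matrices over the octonions\cite{JvNW}. For matrices the product is $(fh+hf)/2$.

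Each $L_f$ is symmetric for the inner product $\langle f,h\rangle={\rm tr}(f\circ h)$. An element $x$ is a square if and only if $\langle x,f^2\rangle\ge0$ for all $f$. Every square is a positive combination of orthogonal primitive idempotents, and their number is its rank. Proofs of these facts are in reference\cite{FK}.

If $V$ is simple, the squares of rank $k\ge1$ form a submanifold $\Omega_k(V)$, which is a single orbit of the group generated by the maps $\exp L_f$. Its tangent space at $x$ is $V\circ x$, and
\begin{equation}
\label{eq:cone}
G_x(f\circ x,h\circ x)=\langle x,f\circ h\rangle
\end{equation}
defines a Riemannian metric on it (Theorems A and B of reference\cite{CJS}). We call this Riemannian manifold a \emph{Jordan cone}. For real and complex matrices, Eq.~(\ref{eq:cone}) is four times the Bures-Wasserstein metric. The three octonionic cones have dimensions 17, 26 and 27.

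On a Jordan cone the linear function $\langle f,\cdot\rangle$ has gradient $f\circ x$, and so
\begin{equation}
\label{eq:hom}
\langle f,\cdot\rangle\circ\langle h,\cdot\rangle=\langle f\circ h,\cdot\rangle .
\end{equation}
The linear functions thus form a Jordan algebra that spans. By Lemma 1 they are quadratic.

The algebra $Q$ itself is never Euclidean, since it contains the constants, so we also need Albert's structure theory\cite{Albert,Schafer}. In any finite-dimensional real Jordan algebra $Q$, powers satisfy $f^m\circ f^n=f^{m+n}$, and there is a largest ideal $\mathcal N$ consisting of nilpotent elements. The quotient $Q/\mathcal N$ has a unit, which lifts to an idempotent $e\in Q$ (we take $e=0$ if $Q=\mathcal N$). The eigenspaces of $L_e$ give a decomposition $Q=Q_1\oplus Q_{1/2}\oplus Q_0$ with
\begin{equation}
\label{eq:peirce}
Q_1\circ Q_1\subset Q_1,\quad Q_1\circ Q_{1/2}\subset Q_{1/2},\quad Q_1\circ Q_0=0,\quad Q_{1/2}\oplus Q_0\subset\mathcal N .
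\end{equation}
Finally, polarizing the Jordan identity gives
\begin{equation}
\label{eq:polar}
\sum\left((f_1\circ f_2)\circ h\right)\circ f_3=\sum(f_1\circ f_2)\circ(h\circ f_3),
\end{equation}
where the sums run over the cyclic permutations of $f_1,f_2,f_3$.

The next lemma shows that the ideal $\mathcal N$ accounts only for flat directions.

\textbf{Lemma 2}

Suppose that $U$ has positive dimension, that $Q$ spans, and that every affine function on $U$ is constant. Then $Q=\mathbf R1\oplus V$, where $V$ is a Euclidean Jordan algebra under $\circ$.

\textbf{Proof}

By Lemma 1, $Q$ is a finite-dimensional Jordan algebra. The constants lie in $Q_0$. We will show that every $w\in\mathcal N$ is affine.

Let $n$ be the least exponent for which $w^n$ is constant. If $n\ge3$, then $w^{n-1}\circ w^{n-1}=w^n\circ w^{n-2}=0$, so $w^{n-1}$ is constant, a contradiction. Hence $w^2$ is constant. By polarization $u\circ w$ is constant for all $u,w\in\mathcal N$, and this constant defines a positive definite inner product $(u,w)$ on $\mathcal N/\mathbf R1$.

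For $f\in Q$, let $A$ be the operator that $L_f$ induces on $\mathcal N/\mathbf R1$. Eq.~(\ref{eq:polar}) with $(f_1,f_2,f_3)=(w,w,f)$ and $h=f$ reads $(A^2w,w)=(Aw,Aw)$. Summing over an orthonormal basis gives ${\rm tr}\,A^2={\rm tr}\,A^TA$. Thus $A-A^T$ has zero Frobenius norm, and $A$ is symmetric. By Eq.~(\ref{eq:hessian}),
\begin{equation}
\label{eq:mixed}
2H_w(f,u)=(u,Aw)-(Au,w)=0\qquad\text{for }f\in Q,\ u,w\in\mathcal N .
\end{equation}

Next let $f\in Q_1$, and consider
\[
H_w(f,f)=f\circ(f\circ w)-\tfrac12f^2\circ w .
\]
Since $\mathcal N$ is invariant under $L_e$, we may treat the three components of $w$ separately. If $w\in Q_1$, then $w^2$ lies in $Q_1$ and is constant, so $w^2=0$ and $w$ is constant. If $w\in Q_0$, both terms vanish by Eq.~(\ref{eq:peirce}). If $w\in Q_{1/2}$, then Eq.~(\ref{eq:polar}) with $(f_1,f_2,f_3)=(f,f,w)$ and $h=e$ reads
\[
f^2\circ w+f\circ(f\circ w)=\tfrac12f^2\circ w+2f\circ(f\circ w).
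\]
In each case $H_w(f,f)=0$.

Because $Q=Q_1+\mathcal N$, this result and Eq.~(\ref{eq:mixed}) show that $H_w$ vanishes on $Q\times Q$. As $Q$ spans, $\nabla^2w=0$. Thus $w$ is affine, and hence constant.

We conclude that $\mathcal N=\mathbf R1$ and $Q=\mathbf R1\oplus V$ with $V=Q_1$. The algebra $V$ has the unit $e$. If $\sum_if_i^2=\sum_i|\nabla f_i|^2=0$ with $f_i\in V$, then each $f_i$ is a constant lying in $V$, and so is zero. \hfill$\square$

We can now prove our main result.

\textbf{Theorem 1}

A model is exact at damping $\lambda$ if and only if every point of $(\Theta,G)$ has a neighborhood isometric to an open subset of a Riemannian product
\begin{equation}
\label{eq:product}
\mathbf R^\ell\times\Omega_{k_1}(V_1)\times\cdots\times\Omega_{k_s}(V_s),\qquad \ell,s\ge0,
\end{equation}
of a Euclidean space and Jordan cones, in such a way that the parameters at the point $(z,x_1,\dots,x_s)$ are
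\begin{equation}
\label{eq:parameters}
\theta_\mu=P_\mu(z)+\sum_i\langle f_{\mu i},x_i\rangle .
\end{equation}
Here the $P_\mu$ are polynomials of degree at most two and $f_{\mu i}\in V_i$.

\textbf{Proof}

A geodesic of a product projects to a geodesic of each factor. The functions in Eq.~(\ref{eq:parameters}) are therefore quadratic, and the condition is sufficient.

Suppose now that the model is exact, and fix a point. Among its neighborhoods that are Riemannian products $W\times U$, with $W$ an open box about the origin of $\mathbf R^\ell$ and $U$ connected, choose one with the largest $\ell$. The gradient of a nonconstant affine function on $U$ would be a nowhere vanishing parallel field, and would split off a further interval near our point. Hence every affine function on $U$ is constant. A quadratic function on a box is a polynomial of degree at most two, so we are done if $U$ is a point.

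Otherwise, the restrictions of the $\theta_\mu$ to the totally geodesic slice $\{0\}\times U$ are quadratic and span. By Lemma 2 the quadratic functions on $U$ form an algebra $\mathbf R1\oplus V$, where $V=V_1\oplus\cdots\oplus V_s$ is a sum of simple Euclidean algebras. Define a map $x:U\to V$ by
\[
\langle x(\xi),f\rangle=f(\xi)\qquad\text{for all }f\in V .
\]
This map is an immersion because $V$ spans. Its values are squares, because $\langle x,f^2\rangle=|\nabla f|^2\ge0$. For $f,h\in V$ we have
\begin{equation}
\label{eq:dx}
\langle dx(\nabla h),f\rangle=G(\nabla h,\nabla f)=\langle x,h\circ f\rangle=\langle h\circ x,f\rangle ,
\end{equation}
so $dx(\nabla h)=h\circ x$.

It follows that $x$ carries the flow of $\nabla h$ to the linear flow $\exp(tL_h)$. Compositions of the gradient flows fill a neighborhood of any point, and $U$ is connected, so $x(U)$ lies in one orbit of the group generated by the maps $\exp L_h$. This orbit is a product of cones $\Omega_{k_i}(V_i)$. Each $k_i$ is positive, since no nonzero element of $V_i$ vanishes identically on $U$. The image of $dx$ is the whole tangent space $V\circ x$ of the orbit. Comparing Eqs.~(\ref{eq:cone}) and (\ref{eq:dx}), we see that $x$ is a local isometry, which gives Eq.~(\ref{eq:product}).

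It remains to find the parameters. Each is quadratic on every slice $W\times\{\xi\}$, and so has the form
\[
\theta_\mu=\sum_{\alpha\beta}q_{\alpha\beta}(\xi)z_\alpha z_\beta+\sum_\alpha w_\alpha(\xi)z_\alpha+h(\xi)
\]
with smooth coefficients and $q_{\alpha\beta}=q_{\beta\alpha}$. Let $\gamma$ be any geodesic of $U$ and let $z\in\mathbf R^\ell$. The third derivative of $\theta_\mu$ at $t=0$ along the geodesic $(tz,\gamma(t))$ is
\[
6\sum_{\alpha\beta}\dot q_{\alpha\beta}z_\alpha z_\beta+3\sum_\alpha\ddot w_\alpha z_\alpha+\dddot h=0 .
\]
Since $z$ and $\gamma$ are arbitrary, the $q_{\alpha\beta}$ are constant, the $w_\alpha$ are affine and hence constant, and $h\in\mathbf R1\oplus V$. This is Eq.~(\ref{eq:parameters}). \hfill$\square$

The proof uses nothing about $G$ except that it is a smooth Riemannian metric. It therefore classifies all metrics whose geodesics are quadratic in time in some coordinate system.

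Every case in the theorem comes from a least-squares problem. Choose as parameters any $N$ functions of the form (\ref{eq:parameters}) with independent differentials. On a region where $G-\lambda I$ is positive definite, Nash's embedding theorem\cite{Nash} supplies predictions $y(\theta)$ with $J^TJ=G-\lambda I$. The case $s=0$ contains the Rosenbrock problem $r=(1-\theta_1,A(\theta_2-\theta_1^2))$ at $\lambda=0$, whose parameters are quadratic polynomials in its residuals. The model in Eq.~(\ref{eq:kepler}) is the rank-one cone of a spin factor.

\section{Damping}
\label{sec:damping}

Theorem 1 concerns one value of $\lambda$, whereas an algorithm changes $\lambda$ as it runs. Only the first term on the right of Eq.~(\ref{eq:j}) depends on $\lambda$, so exactness at two values would require this term to be the same for both. The operator $3J^TK_v+K_v^TJ$ in that term has no definite sign, and it can annihilate the change in acceleration for particular $v$. The following lemma shows that it cannot do so, even approximately, for all $v$.

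\textbf{Lemma 3}

Let $*$ be a commutative bilinear product on a finite-dimensional Euclidean space. Write $L_uw=u*w$, let $L_u^\dagger$ be the adjoint of $L_u$, and put $T(u)=(3L_u+L_u^\dagger)(u*u)$. Then
\[
\max_{|u|=1}|T(u)|\ge\frac1{25}\max_{|u|=1}|u*u|^2 .
\]

\textbf{Proof}

We may assume that the product is nonzero and scale it so that $\max_{|u|=1}|u*u|=1$. Suppose for contradiction that $\epsilon=\max_{|u|=1}|T(u)|<1/25$. In this proof $\mathcal O(t)$ denotes a scalar or vector of norm at most $t$.

By a theorem of Banach\cite{Banach}, a symmetric multilinear map on a Euclidean space attains its norm when its arguments are equal. Hence $|u*w|\le|u||w|$. For the same reason, if a homogeneous polynomial map of degree $n$ is bounded by $t$ on the unit sphere, its derivative there has norm at most $nt$.

Let $F(u)=|u*u|^2/4$. Then $\nabla F(u)=L_u^\dagger(u*u)$, and
\begin{equation}
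\label{eq:TF}
T(u)=3u*(u*u)+\nabla F(u),\qquad\langle T(u),u*u\rangle=4\langle\nabla F(u),u*u\rangle .
\end{equation}
Let $v$ maximize $F$ on the unit sphere, and put $b=v*v$. Then $|b|=1$ and $\nabla F(v)=v$, so Eq.~(\ref{eq:TF}) gives
\begin{equation}
\label{eq:first}
3L_vb=-v+\mathcal O(\epsilon),\qquad\langle v,b\rangle=\mathcal O(\epsilon/4).
\end{equation}
We will show that $T(b)$ is too large.

The Hessian $Z$ of $F$ at $v$ is given by
\[
\langle Zu,w\rangle=2\langle v*u,v*w\rangle+\langle b,u*w\rangle .
\]
By homogeneity $Zv=3v$. On $v^\perp$ the eigenvalues of $Z$ are at least $-1$ by this formula, and at most $1$ because $v$ is a maximum. Therefore the vector $z=Zb=2L_v^\dagger L_vb+L_b^\dagger b$ satisfies
\begin{equation}
\label{eq:z}
|z|^2\le1+8\langle v,b\rangle^2\le1+\epsilon^2/2 .
\end{equation}

The polynomial $\langle\nabla F(u),u*u\rangle$ has degree five and is bounded by $\epsilon/4$ on the sphere. Its gradient at $v$ is thus $z+2L_v^\dagger v=\mathcal O(5\epsilon/4)$. Together with Eq.~(\ref{eq:first}), this gives
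\begin{align}
\label{eq:zb}
\langle z,b\rangle&=-2\langle v,L_vb\rangle+\mathcal O(5\epsilon/4)=2/3+\mathcal O(2\epsilon),\\
\label{eq:Lb}
3L_b^\dagger b&=3z+2L_v^\dagger v+\mathcal O(2\epsilon)=2z+\mathcal O(13\epsilon/4).
\end{align}
Put $c=b*b$, so that $|c|\le1$. The derivative of $T$ at $v$ in the direction $b$ is $3c+6L_v^2b+z=\mathcal O(3\epsilon)$. Since $6L_v^2b=-2b+\mathcal O(2\epsilon)$, we obtain
\begin{equation}
\label{eq:c}
c+z=\tfrac23(b+z)+\mathcal O(5\epsilon/3).
\end{equation}

Using Eqs.~(\ref{eq:z})--(\ref{eq:c}) and $|b+z|\le2.01$, we now have
\begin{align*}
\epsilon\ge\langle T(b),b\rangle&=\langle c,3L_b^\dagger b\rangle+|c|^2\\
&\ge|c+z|^2-|z|^2-\tfrac{13}4\epsilon\\
&\ge\tfrac19\left(4+8\langle z,b\rangle-5|z|^2\right)-5\epsilon-\tfrac{13}4\epsilon\\
&\ge\tfrac{13}{27}-\tfrac{41}4\epsilon .
\end{align*}
Thus $\epsilon\ge52/1215>1/25$, a contradiction. \hfill$\square$

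\textbf{Theorem 2}

Consider any model, any point $\theta$, and two damping values $0\le\lambda_1<\lambda_2$. Let $G_i$, $a_i$ and $j_i$ be the corresponding metrics and geodesic coefficients at $\theta$. Put $B=G_1^{-1}-G_2^{-1}$, which is positive definite, and $\|u\|^2=u^TB^{-1}u$. Then
\begin{equation}
\label{eq:inequality}
\max_{\|v\|=1}\left\|B\left(G_1j_1(v)-G_2j_2(v)\right)\right\|\ge\frac1{25}\max_{\|v\|=1}\|a_1(v)-a_2(v)\|^2 .
\end{equation}
In particular, if a model is exact at two damping values, then $J^TJ$ is constant and $\delta\theta_2=0$ for all data and all $\lambda$.

\textbf{Proof}

Define $u*w=BJ^TK(u,w)$. By Eq.~(\ref{eq:a}), $v*v=a_2(v)-a_1(v)$. We have $L_v=BJ^TK_v$, and its adjoint for the norm $\|\cdot\|$ is $L_v^\dagger=BK_v^TJ$. Subtracting the two instances of Eq.~(\ref{eq:j}) gives
\[
B\left(G_1j_1(v)-G_2j_2(v)\right)=B\left(3J^TK_v+K_v^TJ\right)(a_2(v)-a_1(v))=T(v).
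\]
Eq.~(\ref{eq:inequality}) now follows from Lemma 3. If $j_1$ and $j_2$ vanish identically, so does the product, and $J^TK=0$ everywhere. Then $\delta\theta_2=0$, and the derivative $K_v^TJ+J^TK_v$ of $J^TJ$ vanishes for every $v$. \hfill$\square$

The constant in Eq.~(\ref{eq:inequality}) does not depend on the size or conditioning of the problem, nor on the third derivatives of the model. For example, suppose that a positive damping is doubled. Then $BG_1=\lambda_1G_2^{-1}$ and $BG_2=\lambda_1G_1^{-1}$ have norms at most $1/2$ and $1$. For at least one of the two damping values, the maximum of $\|j_i(v)\|$ over unit vectors is therefore at least $2/75$ times the maximum of $\|a_1(v)-a_2(v)\|^2$.

Exactness at a single positive $\lambda$ does occur with nonzero acceleration. The simplest example has $N=M=1$ and $J^2=1/\theta-\lambda$ on $0<\theta<1/\lambda$. Some restriction of the domain is necessary here. If $\Theta=\mathbf R^N$, each parabola is a geodesic for all time, and $\lambda|\dot\theta|^2$ is bounded by its constant squared speed, which forces $a=0$.

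\section{Curvature and relation to other work}
\label{sec:curvature}

For an exact model, small curvature is the only approximation that remains. Take $\lambda=0$ and suppose that the parabola of the accelerated step stays in $\Theta$. Along it the residual vector moves with the constant speed $|J\delta\theta_1|$, and its acceleration is normal to the model manifold. If $\kappa$ bounds the extrinsic curvature, then
\[
\left|r(\theta+\delta\theta_1+\delta\theta_2)-r(\theta)-J\delta\theta_1\right|\le\frac\kappa2|J\delta\theta_1|^2,
\]
however large the parameter-effects curvature may be.

Eq.~(\ref{eq:kepler}) shows that exactness does not require the curvature to be small. It does restrict the sign of the intrinsic curvature, and this gives a test that can be applied without knowing the right parameters.

\textbf{Theorem 3}

If a model is exact at damping $\lambda$, then all sectional curvatures of $G$ are nonnegative, and at each point the Riemann tensor $R$ annihilates some nonzero vector. In particular, $G$ is flat if $N=2$.

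\textbf{Proof}

By Theorem 1 it suffices to consider a Jordan cone $\Omega_k(V)$. We regard elements of $V$ as linear functions on it, as in Eq.~(\ref{eq:hom}). For the unit $e$, Eq.~(\ref{eq:hessian}) gives $\nabla^2e=G/2$. Hence $R(\cdot,\cdot)\nabla e=0$, where $\nabla e=x\ne0$. This proves the second assertion, which in two dimensions forces $R=0$.

Let $f\in V$ and $X=\nabla f$. Along a geodesic $\gamma$, denote covariant derivatives by primes and put $\mathcal R=R(\cdot,\dot\gamma)\dot\gamma$. A Jacobi field $Y$ arises from a family of geodesics, along each of which $f$ is quadratic, so $G(X,Y)$ is quadratic in $t$. If $Y(0)=0$, the Jacobi equation gives $Y''(0)=0$ and $Y'''(0)=-\mathcal RY'(0)$. The third derivative of $G(X,Y)$ at $t=0$ is then
\[
3G(X'',Y')-G(X,\mathcal RY')=0 .
\]
Since $Y'(0)$ is arbitrary and $\mathcal R$ is symmetric, $3X''=\mathcal RX$. Consequently
\[
\tfrac12(f^2)''=|X'|^2+\tfrac13G(\mathcal RX,X).
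\]

Now take $\gamma(0)=x$ and $\dot\gamma(0)=\nabla h$ with $h\in V$. Because $V$ spans, $|X'|^2$ is the maximum over $q\in V$ of $2G(X',\nabla q)-|\nabla q|^2$. We obtain
\begin{equation}
\label{eq:curv}
\tfrac13G\left(R(\nabla f,\nabla h)\nabla h,\nabla f\right)=\min_{q\in V}\left\langle x,\ \tfrac12H_{f^2}(h,h)-2H_f(h,q)+q^2\right\rangle ,
\end{equation}
where $H$ is computed in $V$ by Eq.~(\ref{eq:hessian}). The element paired with $x$ depends on neither $x$ nor $k$, and every square is a sum of squares of rank one. If the right side is nonnegative on $\Omega_1(V)$, it is therefore nonnegative on every $\Omega_k(V)$.

On $\Omega_1(V)$ write $x=\rho^2c/4$, where $c$ is a primitive idempotent. Since $c\circ dc=dc/2$, Eq.~(\ref{eq:cone}) becomes
\[
G=d\rho^2+\rho^2G_0,\qquad G_0=\tfrac12\langle dc,dc\rangle .
\]
Unless $V=\mathbf R$, the primitive idempotents form a compact symmetric space of rank one\cite{Hirzebruch}. With the metric $G_0$ it is a sphere of radius $1/2$, a real projective space of curvature $1$, or a complex, quaternionic or octonionic projective space with curvatures in $[1,4]$. The curvature tensor of $G$ annihilates the radial direction, and a plane of curvature $\sigma$ for $G_0$ has curvature $(\sigma-1)/\rho^2\ge0$ for $G$. \hfill$\square$

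This test settles the question for sums of exponentials, the standard example in references\cite{TMS2010,TMS2011}.

\textbf{Corollary 1}

Let $y_m=\sum_{\mu=1}^N\exp(-\theta_\mu t_m)$, with $M>N\ge2$ and distinct positive times $t_m$. On no open set of distinct rates is there a reparameterization that makes this model exact at $\lambda=0$.

\textbf{Proof}

Order the rates so that $\theta_1<\cdots<\theta_N$. Let $\psi(s)$ be the vector with components $-t_m\exp(-st_m)$. The columns of $J$ are the vectors $\psi(\theta_\mu)$, the mixed second derivatives vanish, and $K_{\mu\mu}=\psi'(\theta_\mu)$. By the Gauss equation, the sectional curvature of the $(\theta_1,\theta_2)$ plane has the sign of $K_{11}^TP^NK_{22}$, where $P^N$ projects onto the normal space of the model manifold.

For a set $S$ of $N+1$ rows, let $\chi_S(s)$ be the corresponding minor of the matrix $[J,\psi(s)]$. The Schur complement and Cauchy-Binet formulas give
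\[
\det(J^TJ)\,K_{11}^TP^NK_{22}=\det\left([J,K_{11}]^T[J,K_{22}]\right)=\sum_S\chi_S'(\theta_1)\chi_S'(\theta_2).
\]
By Rolle's theorem, a nontrivial combination of $n$ distinct real exponentials has at most $n-1$ real zeros, counted with multiplicity. In particular every $N\times N$ minor of $J$ is nonzero, so $\chi_S$ is a nontrivial combination of $N+1$ exponentials. Its zeros are then exactly $\theta_1,\dots,\theta_N$, and they are simple. Its slopes at consecutive zeros have opposite signs, so every term of the sum is negative. Curvature is unchanged by reparameterization, and Theorem 3 applies. \hfill$\square$

Theorem 3 is special to second order. The two-dimensional metric $d\theta_1^2+d\theta_2^2/\theta_1$ on $\theta_1>0$ has curvature $-3/(4\theta_1^2)$. Its geodesics obey $\dot\theta_2=p\theta_1$ and $\ddot\theta_1=-p^2/2$ with $p$ constant, so they are cubic in time. One further term of the geodesic series, as computed by Liu and Zhang\cite{LiuZhang}, is thus exact on a geometry where no choice of parameters makes geodesic acceleration exact.

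The spaces in Theorem 1 are not themselves new. Meng\cite{Meng} uses Jordan cones as configuration spaces of generalized Kepler problems. Ciaglia, Jost and Schwachh\"ofer\cite{CJS} construct the metric (\ref{eq:cone}) by analogy with coadjoint orbits. For covariance matrices, the quadratic geodesics and the nonnegative curvature are well known\cite{Takatsu,BJL}. These works begin with the algebra or the matrix space. Theorem 1 supplies the converse: the form of the geodesics alone produces the algebra, and there are no other examples.

The closest argument we know is that of Mendes and Radeschi\cite{MR}. They show that the quadratic polynomials constant on the leaves of a singular Riemannian foliation of Euclidean space form a Jordan algebra under the gradient product, and they use this to classify the foliations that such polynomials define. Our use of that product follows theirs. In their setting the Jordan identity and the absence of nilpotent elements are inherited from symmetric matrices, and the octonionic algebra cannot occur. Here the manifold is not given as a quotient of a Euclidean space, and Lemmas 1 and 2 derive this structure from the geodesics. The Poisson bracket argument in Lemma 1 is in the spirit of the Kantor-Koecher-Tits correspondence between Jordan algebras and graded Lie algebras, which Meng also uses.

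\section{Conclusion}
\label{sec:conclusion}

We have determined when the geodesic acceleration step of references\cite{TMS2010,TMS2011,TS2012} has no truncation error. The exact geometries are locally products of a Euclidean space and Jordan cones, and the exact parameterizations are quadratic on the first factor and linear on the others. Curved examples exist with three or more parameters, and all of them have nonnegative sectional curvature.

We have also found two obstructions to removing the third-order term. Negative curvature, which is present for sums of exponentials, rules out its removal by any change of parameters. Moreover, wherever the acceleration is nonzero, the term can vanish in all directions for at most one value of the damping.

\end{document}
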